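# Best Subset Selection with Many Highly Correlated Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies model selection by information criteria when a large set of covariates is driven by $m$ latent factors. We show that exhaustive search can be replaced by a stepwise search that changes a few covariates at a time. With orthogonal idiosyncratic components, a model that cannot be improved by changing $q$ covariates cannot be improved by more than $m/(q-m)$ penalty units per covariate changed, however many are changed. The constant is sharp, and the result extends to block and spatial dependence. It holds for every target variable and every loading matrix, so weak factors, dominant units and correlations arbitrarily close to one are all covered. For fixed $m$ and uncorrelated idiosyncratic components, it gives a polynomial-time procedure that returns the best subset exactly whenever that subset is sparse and survives a small proportional change in the penalty. A faster variant, which conditions on a few covariates in place of estimated factors, agrees with the best subset up to a number of covariates that does not grow with the size of the model. Hardness results show that the main restrictions cannot be dropped.

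**Keywords:** High-dimensionality, Best Subset Selection, Information Criteria, Weak Factors, Dominant Units

**JEL Classifications:** C38, C52, C55, C61

## 1 Introduction

The classical way to choose among regression models is to minimize an information criterion over subsets of the covariates. This approach copes well with collinearity. It finds the true model whenever models that omit a signal fit sufficiently worse (Wainwright, 2009; Guo et al., 2020). Its drawback is that the minimization is NP-hard (Natarajan, 1995). Fast substitutes come with restrictions on the correlation among the covariates, and these are hard to defend in macroeconomics and finance. This paper shows that when the high correlation comes from a few common factors, the criterion itself can be minimized, to any fixed accuracy, in polynomial time.

We first review the main substitutes. LASSO selects consistently only under the irrepresentable condition (Zhao and Yu, 2006). The One Covariate at a Time Multiple Testing (OCMT) procedure of Chudik et al. (2018) limits the number of covariates correlated with the signals. Kneip and Sarda (2011), Fan et al. (2020) and Sharifvaghefi (2021) relax such conditions by conditioning on principal components, which requires strong factors. In the simulations of Sharifvaghefi (2021), the false discovery rate of his generalized OCMT exceeds 30% when a factor loads on about $\sqrt N$ of the $N$ covariates. He leaves weak factors and dominant units as open problems. Kapetanios et al. (2026) obtain exact recovery by sequential testing, under eigenvalue bounds and conditions on the proxies of the signals. Kelner et al. (2024) allow arbitrary loadings, but their guarantee concerns prediction, and it needs a sample size quadratic in the number of signals.

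Our approach estimates no factors and compares the selected model directly with the outcome of exhaustive search on the same data. The main theorem says that, under a factor structure, a local minimum of the criterion is nearly a global minimum once "local" allows for somewhat more changes than there are factors. We call the resulting procedure **F**ew **C**ovariates at a **T**ime (FCT). The theorem makes no assumption on the target variable. With uncorrelated idiosyncratic components, any consistency theorem for exhaustive search that holds over a range of penalties therefore holds for FCT, whatever the error process.

The closest work is in optimization. Hazimeh and Mazumder (2020) introduce a hierarchy of local minima for this criterion, based on swaps of increasing size. We bound the distance of such minima from the optimum. Existing guarantees for greedy and local methods depend on sparse eigenvalues (Das and Kempe, 2011; Zhu et al., 2020; Axiotis and Sviridenko, 2021), and Lin et al. (2026) give conditional evidence that this is unavoidable for general designs. Our bound for FCT does not involve the eigenvalues of the design. Del Pia et al. (2020) solve the problem exactly for a design matrix that is block diagonal apart from a few columns. Here the structure is latent and holds only approximately, on sparse vectors.

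Our main tool is the Shapley–Folkman argument, which Aubin and Ekeland (1976) and Askari et al. (2022) use to bound duality gaps. We use it to construct short moves, and then average over these moves as in Arya et al. (2004). The idea that stable instances of a hard problem can be solved exactly comes from Bilu and Linial (2012).

Section 2 describes the model and Section 3 the procedures. Section 4 gives the assumptions and results, Section 5 shows their limits, and Section 6 concludes. All proofs are in the Appendix.

**Notations:** $C, C_1, C_2$ are positive constants, and $C$ may change from line to line. $\|\cdot\|$ is the Euclidean or spectral norm and $\|\cdot\|_F$ is the Frobenius norm. A *model* is a set $A\subseteq\{1,\dots,N\}$, and $\mathcal M_s$ is the set of models of size at most $s$. The distance between two models is $d(A,B)=|A\setminus B|+|B\setminus A|$. $P_A$ is the orthogonal projection on the covariates in $A$, and $M_A=I-P_A$.

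## 2 Model Setting

We observe a target variable $y\in\mathbb R^T$ and a $T\times N$ matrix of covariates $X=(x_1,\dots,x_N)$, where $N$ may be much larger than $T$. The covariates follow
$$X=F\Gamma'+E, \tag{1}$$
where $F$ is a $T\times m$ matrix of unobserved factors, $\Gamma$ is an $N\times m$ matrix of loadings, and $E$ collects the idiosyncratic components.

The loadings are unrestricted. A factor may affect two covariates, $N^\alpha$ of them, or all of them. A covariate may have no idiosyncratic component, in which case it is itself a factor and we call it a *dominant unit*.

The leading example of a target variable is
$$y=X\beta+u, \tag{2}$$
where the covariates with $\beta_j\ne0$ are the *signals*. None of our theorems assumes (2).

## 3 Few Covariates at a Time Method

### 3.1 FCT: The Basic Idea

Suppose that $x_1$ and $x_2$ have the same large loading on a factor and that $y=x_1-x_2+u$. Neither covariate is significant on its own, but the pair is. The question is how many covariates must be examined jointly before nothing of importance can stay hidden.

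Let $B$ be the current model and let $A$ be a better one, possibly far away. Carry out a random fraction $p$ of the changes that lead from $B$ to $A$. The idiosyncratic part of the fit is nearly additive across covariates, so on average it delivers a fraction $p$ of its gain. The common part is not additive, and its random fluctuation can be arbitrarily costly.

We therefore choose the changes so that the common part moves by *exactly* a fraction $p$ of its total. This imposes $m$ linear constraints. They can be met by leaving at most $m$ changes incomplete, at a cost of at most one penalty unit each. In a move that involves $q$ covariates, this cost is spread over $q-m$ changes, which gives the ratio $m/(q-m)$. The size of the loadings plays no role.

### 3.2 An Overview of Selection by Information Criteria

Let $\mathrm{RSS}(A)=\|M_Ay\|^2$. For a penalty $\mu>0$, define
$$Q_\mu(A)=\mathrm{RSS}(A)+\mu|A|.$$
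*Exhaustive search* minimizes $Q_\mu$ over $\mathcal M_s$, for a maximum size $s$. With error variance $\sigma^2$, the choice $\mu=2\sigma^2\log N$ is the criterion of Foster and George (1994), and the extended BIC of Chen and Chen (2008) uses a penalty of similar form. Adding one covariate lowers $Q_\mu$ exactly when its squared $t$-ratio, computed with variance $\sigma^2$, exceeds $\mu/\sigma^2$. Thus $\sqrt\mu/\sigma$ plays the role of the critical value in OCMT.

We call a model $B$ *$(q,\gamma)$-stable* at penalty $\mu$ if $Q_\mu(A)\ge Q_\mu(B)-\gamma\mu$ whenever $d(A,B)\le q$.

### 3.3 FCT Procedure

#### 3.3.1 Joint Moves

The inputs are $\mu$ and $q$. Let $J$ be the smallest nonnegative integer with $2^J\mu\ge\|y\|^2$.

1. *Set $B=\emptyset$ and $\nu=2^J\mu$.*
2. *Replace $B$ by a minimizer of $Q_\nu$ among the models within distance $q$ of $B$. Repeat until the current model and its predecessor are both $(q,1/q)$-stable at penalty $\nu$.*
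3. *If $\nu=\mu$, report $\hat S=B$. Otherwise halve $\nu$ and return to step 2.*

Each move requires at most $(N+1)^q$ least squares regressions.

#### 3.3.2 Single Moves with Anchors

The *anchored procedure* avoids joint moves. It keeps a set $Z\subseteq B$ of *anchors*, which starts empty and from which nothing is ever removed. Given $\eta>0$, step 2 is replaced by the following.

2′. *If two covariates outside $B$ have sample partial correlation, given $B$, above $\eta$ in absolute value, add both to $B$ and to $Z$. Otherwise, add one covariate or delete one non-anchor, provided that this lowers $Q_\nu$ by more than $\eta\nu$. Repeat until neither action is available.*

Covariates in the span of $B$ are ignored. The anchors do the job that principal components do in factor-adjusted methods, and they also pick up factors that affect only a few covariates.

## 4 Properties of the FCT Procedure

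### 4.1 Technical Assumptions

The theorems use one property of the realized matrix $X$. For a group $g$ of covariates, write $X_gv_g=\sum_{j\in g}x_jv_j$.

**Definition 1.** *$X$ is $(m,b,\delta,s)$-separable if there is an orthogonal projection $P$ of rank at most $m$ with the following property. For every $v$ with at most $2s$ nonzero entries, there are a partition of the covariates into groups $g$ of size at most $b$, and numbers $\delta_g\ge0$ with $\sum_g\delta_g\le\delta\|Xv\|^2$, such that the vectors $h_g=(I-P)X_gv_g$ satisfy*
$$\Big|\,\Big\|\sum_g z_gh_g\Big\|^2-\sum_g z_g^2\|h_g\|^2\Big|\le\sum_g z_g^2\delta_g\quad\text{for all real }(z_g). \tag{3}$$

In words, once $m$ directions are removed, small groups of covariates are nearly orthogonal. The procedures need to know neither $P$ nor the groups. The following assumptions on (1) are sufficient.

**Assumption 1 (Idiosyncratic components).** *$E=\Psi\,\Xi\,\Sigma^{1/2}$, where $\Psi$ ($T\times T$) and $\Sigma$ ($N\times N$, positive semidefinite) are nonrandom, $\|\Psi\|\le C$ and $\|\Psi\|_F^2=T$. The rows of $\Xi$ are independent, with mean zero, identity covariance and uniformly bounded sub-Gaussian norm.*

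**Assumption 2 (Factors).** *$F$ is independent of $\Xi$.*

**Assumption 3 (Local cross-sectional dependence).** *One of the following holds.*

*(a) After some reordering, $\Sigma$ is block diagonal with blocks of size at most $b_0$.*

*(b) The covariates with $\Sigma_{jj}>0$ occupy distinct sites $l_j$ of a lattice $\mathbb Z^D$, with $D$ fixed. Their idiosyncratic correlation matrix has smallest eigenvalue at least $c_0>0$, and its $(i,j)$ entry is at most $\phi(l_i-l_j)$ in absolute value, for a fixed summable function $\phi$.*

**Assumption 4 (Dimensions).** *$N,T\to\infty$ and $m+s\log N=o(T)$.*

Nothing is assumed about $\Gamma$. The factors may be trending, integrated or heavy-tailed, and $\Psi$ allows for serial correlation. The blocks in Assumption 3(a) may be singular, so near duplicates and any number of small local factors are allowed. Assumption 3(b) covers the usual spatial autoregressions on a lattice. The ordering and the sites are unknown to the investigator. Assumption 3 excludes some patterns of absolutely summable correlation, and Section 5 explains why.

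### 4.2 Theoretical Findings

**Proposition 1.** *Let Assumptions 1–4 hold and fix $\delta>0$. There is $b$, depending only on $\delta$ and the constants in Assumption 3, such that $X$ is $(m,b,\delta,s)$-separable with probability tending to one, uniformly in $\Gamma$ and in the law of $F$. Under Assumption 3(a) one can take $b=b_0$.*

In particular, $b=1$ when the idiosyncratic components are cross-sectionally uncorrelated. The next result is the main theorem.

**Theorem 1.** *Let $X$ be $(m,b,\delta,s)$-separable with $\delta\le1/4$. Let $\lfloor q/b\rfloor>m$, $\gamma\ge 0$, and*
$$\epsilon_0=\frac{bm}{\lfloor q/b\rfloor-m}+\gamma .$$
*For every $y$ and every $\mu>0$, each $(q,\gamma)$-stable model $B\in\mathcal M_s$ satisfies*
$$Q_\mu(B)\le Q_\mu(A)+\big[\epsilon_0+8\delta(1+2\epsilon_0)\big]\,\mu\,d(A,B)\quad\text{for all }A\in\mathcal M_s. \tag{4}$$
*For $b=1$ and $\delta=\gamma=0$, the constant $m/(q-m)$ cannot be lowered, and if $q\le m$ no finite constant is valid.*

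**Remark 1.** The error in (4) is proportional to the distance between the two models. It contains no term in their sizes or in the residual sum of squares. This is what allows exact conclusions when the number of signals is large.

**Theorem 2.** *There is an absolute constant $C$ for which the following holds. Let $\epsilon\in(0,1)$, let $X$ be $(m,b,\delta,s)$-separable with $\delta\le\epsilon/C$, and let $q\ge Cb^2(m+1)/\epsilon$. For any $y$, let $S$ minimize $Q_{(1-\epsilon)\mu}$ over $\mathcal M_s$, put $k=|S|$, and suppose $s\ge8k/\epsilon+2q$. Then FCT stops after $O(q(k+1)(J+1))$ moves, and:*

*(i) $Q_\mu(\hat S)\le Q_\mu(A)+\epsilon\mu\,d(A,\hat S)$ for all $A\in\mathcal M_s$.*

*(ii) If $Q_\mu(A)\ge Q_\mu(S)+\epsilon\mu\,d(A,S)$ for all $A\in\mathcal M_s$, then $\hat S=S$.*

*(iii) If $b=1$, $q\ge C(m+1)/\epsilon^2$, and $S$ also minimizes $Q_{(1+\epsilon)\mu}$ over $\mathcal M_s$, then $\hat S$ is an exact minimizer of $Q_\mu$ over $\mathcal M_s$.*

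For fixed $m$, $b$ and $\epsilon$ the running time is polynomial, with an exponent that does not depend on $k$. By Proposition 1, $k$ may grow at any rate with $k\log N=o(T)$.

**Remark 2.** Criteria of the form $T\log\mathrm{RSS}(A)+c|A|$ need no estimate of $\sigma^2$. By concavity of the logarithm, a minimizer $S$ of such a criterion also minimizes $Q_\mu$ for $\mu=c\,\mathrm{RSS}(S)/T$. If $S$ is selected at both $(1-\epsilon)c$ and $(1+\epsilon)c$, then part (iii) applies, with $\epsilon/3$ in place of $\epsilon$, at every penalty within a factor $1\pm\epsilon/3$ of this $\mu$. A geometric grid of penalties is therefore enough.

The statistical properties of exhaustive search now pass to FCT.

**Corollary 1.** *Let Assumptions 1–4 hold with $m$ fixed, and let $S$ be a model of size $k\ge1$ with $k=o(s)$.*

*(i) Let $\Sigma$ be diagonal, let $y$ have any joint law with $X$, and let $\mu$ be possibly data-dependent. Suppose that, for some fixed $\epsilon\in(0,1)$ and with probability tending to one, $S$ is the unique choice of exhaustive search at both penalties $(1\pm\epsilon)\mu$. Then $\Pr(\hat S=S)\to1$ for every sufficiently large fixed $q$.*

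*(ii) Let $y$ follow (2) with signal set $S$ and $u\sim N(0,\sigma^2I)$ independent of $X$, and let $\mu=12\sigma^2\log N$. Suppose that, with probability tending to one,*
$$\|M_AX\beta\|^2\ge4\mu\,|S\setminus A|\quad\text{whenever }|A\setminus S|<7|S\setminus A|. \tag{5}$$
*Then $\Pr(\hat S=S)\to1$ for every sufficiently large fixed $q$.*

**Remark 3.** Condition (5) is an identification condition of the kind used for exhaustive search. It says only that a few other covariates cannot reproduce the effect of omitted signals.

To see what it gives for a dominant unit, let $x_1=f$ and $x_j=f+e_j$ for $j\ge2$, with all entries independent standard normal, and let $1\in S$. Conditioning on the factor would remove this signal altogether. Uniformly over $2s$-sparse $v$,
$$\|Xv\|^2/T=(1+o_p(1))\Big[\Big(\sum_jv_j\Big)^2+\sum_{j\ge2}v_j^2\Big].$$
Hence (5) holds if $\beta_1^2\ge Ck\sigma^2\log N/T$ and $\beta_j^2\ge C\sigma^2\log N/T$ for the other signals. The factor $k$ is intrinsic, since the standard error of $\beta_1$ in the true regression is about $\sigma\sqrt{k/T}$.

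The cost of FCT rises quickly with $q$. The anchored procedure has a cost per step that is quadratic in $N$, for any number of factors.

**Theorem 3.** *There are absolute constants $C_1,C_2$ for which the following holds. Let $\epsilon\in(0,1)$, $m\ge1$ and $\eta=\epsilon/(C_1m)$, and let $X$ be $(m,1,\eta/4,s)$-separable. Let $\kappa\ge1$ satisfy $\|Px_j\|^2\le\kappa\|(I-P)x_j\|^2$ for every $j$ with $(I-P)x_j\ne0$, and put*
$$R=C_2\,\frac{m^2}{\epsilon}\log\frac{2m\kappa}{\epsilon}.$$
*For any $y$, define $S$ and $k$ as in Theorem 2, and suppose $s\ge8(k+R)/\epsilon$. Then the anchored procedure stops after $O(m(k+R)(J+1)/\epsilon)$ steps of $O(N^2T)$ operations each, and*
$$Q_\mu(\hat S)\le Q_\mu(A)+\epsilon\mu\,d(A,\hat S)+R\mu\quad\text{for all }A\in\mathcal M_s.$$
*If $S$ also minimizes $Q_{(1+\epsilon)\mu}$ over $\mathcal M_s$, then $d(\hat S,S)\le32R/\epsilon$.*

**Remark 4.** The bound $R$ depends only on $m$, $\epsilon$ and $\log\kappa$. It does not involve $k$, $N$, $T$ or the number of covariates on which a factor loads. Dominant units do not enter $\kappa$.

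## 5 Limits of Tractability

Theorem 2 needs a positive $\epsilon$, an exponent that grows with $m$, and local dependence. The next result shows that other algorithms face the same three obstacles in the worst case.

**Theorem 4.**

*(i) Minimizing $Q_\mu$ exactly is NP-hard for $(1,1,0,N)$-separable designs.*

*(ii) An algorithm that delivers the conclusion of Theorem 2(iii) for all designs with $m$ factors, $b=1$ and $\delta=0$ decides, with polynomial overhead, whether $m-1$ of $N$ distinct integers have a given sum.*

*(iii) For some fixed $\epsilon>0$, attaining the inequality in Theorem 2(i) for all $A$ is NP-hard among designs in which the absolute correlations of each covariate with all the others sum to less than $0.03$.*

Under the exponential time hypothesis, the problem in part (ii) cannot be solved in time $N^{o(m)}$ (Pătraşcu and Williams, 2010). For fixed $\epsilon$, the exponent $O(m)$ of FCT is therefore of the best possible order. Part (iii) shows that absolute summability cannot replace Assumption 3 in a guarantee that covers every $y$, even when there are no factors.

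## 6 Conclusion

Factor structure has mostly been used in variable selection as something to estimate and remove, which requires the factors to be strong. This paper shows that the same structure makes information criteria tractable, whether or not the factors can be estimated. The number of covariates that must be examined jointly is set by the number of factors, the range of the local dependence and the accuracy required. It does not depend on the strength of the factors or on the number of signals. Weak factors and dominant units need no separate treatment.

The results are theoretical, and the constants in Theorems 2 and 3 have not been optimized. The exact procedure is expensive unless $q$ is small, and the fast procedure has been analyzed only for $b=1$. Extending it to block and spatial dependence, and studying its performance in small samples, are left for future work.

# Appendix

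## A Mathematical Derivations

### Additional Notations and Definitions

We write $Q$ for $Q_\mu$. For each model $A$, fix a least squares coefficient vector $\hat\beta_A\in\mathbb R^N$ supported in $A$. A number is *fractional* if it lies in $(0,1)$. Given a partition into groups, $z\circ v$ is the vector equal to $z_gv_g$ on group $g$.

For any two models, with $v=\hat\beta_A-\hat\beta_B$, the parallelogram law gives
$$\|y-X(\hat\beta_B+v/2)\|^2+\mu|A\cup B|=\frac{Q(A)+Q(B)}2+\frac{\mu\,d(A,B)}2-\frac{\|Xv\|^2}4. \tag{A.1}$$

**Lemma A.1.** *Let $a_1,\dots,a_G$ lie in a space of dimension at most $m$, and let $p\in(0,1)$. There is a random $z\in[0,1]^G$ with $\mathbb Ez_g=p$ for all $g$, such that every realization satisfies $\sum_gz_ga_g=p\sum_ga_g$ and has at most $m$ fractional entries. If $t=pG$ is an integer, every realization can also be taken to have at most $t+m$ nonzero entries.*

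*Proof.* The polytope $\mathcal P=\{z\in[0,1]^G:\sum z_ga_g=p\sum a_g\}$ contains $p\mathbf 1$, and its vertices have at most $m$ fractional entries. Writing $p\mathbf 1$ as an average of vertices proves the first claim.

For the second claim, first write $p\mathbf 1$ as an average of vertices of $\mathcal P\cap\{\sum z_g=t\}$. Such a vertex has at most $m+1$ fractional entries. If it has any, their sum is a positive integer, so at most $t-1$ entries equal one. In either case it has at most $t+m$ nonzero entries. Now write it as an average of vertices of $\mathcal P$. By nonnegativity, their supports lie inside its support. ∎

### Proof of Proposition 1

Condition on $F$ and let $P$ project on its columns. Put $H=(I-P)\Psi$ and $T_0=\|H\|_F^2\ge T-m\|\Psi\|^2$. Then $(I-P)X=H\Xi\Sigma^{1/2}$.

Theorem 1.1 of Jeong et al. (2022) states that, for a fixed matrix $H$ and a set $\mathcal U$ of unit vectors, with probability at least $1-3e^{-a^2}$,
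$$\sup_{x\in\mathcal U}\big|\|H\Xi x\|-\|H\|_F\big|\le C\|H\|\,(w(\mathcal U)+a).$$
Here $w$ is Gaussian width and $C$ depends only on the sub-Gaussian norm of the rows. Let $\mathcal U$ consist of the unit vectors of the form $\Sigma^{1/2}v$ with $v$ $2s$-sparse. It is a union of at most $N^{2s}$ spheres of dimension at most $2s$, so $w(\mathcal U)\le C\sqrt{s\log N}$. Take $a^2=\log N$. With probability tending to one, and for a nonrandom $\delta'=o(1)$,
$$\big|\|(I-P)Xv\|^2-T_0\,v'\Sigma v\big|\le\delta'\,T_0\,v'\Sigma v\quad\text{for all $2s$-sparse }v. \tag{A.2}$$

Fix such a $v$ and a partition. Put $\sigma_{gg'}=v_g'\Sigma_{gg'}v_{g'}$ and $c_g=\sum_{g'\ne g}|\sigma_{gg'}|$. Then $|\sum_{g\ne g'}z_gz_{g'}\sigma_{gg'}|\le\sum_gz_g^2c_g$. Applying (A.2) to $z\circ v$ and to each group shows that (3) holds with $\delta_g=2T_0(\delta'\sigma_{gg}+c_g)$.

Suppose that $\sum_gc_g\le\zeta\,v'\Sigma v$. Since $\sum_g\sigma_{gg}\le(1+\zeta)v'\Sigma v$ and $\|Xv\|^2\ge T_0v'\Sigma v/2$, we get $\sum_g\delta_g\le(4\delta'+8\zeta)\|Xv\|^2$. It remains to find a partition with $\zeta\le\delta/16$.

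Under Assumption 3(a), the blocks give $\zeta=0$. Under Assumption 3(b), we use the shifting device of Baker (1994). Partition the lattice into cubes of side $L$ with a uniformly random shift, and let covariates with $\Sigma_{jj}=0$ be singletons. Two sites that differ by $l$ are separated with probability at most $\min(1,\|l\|_1/L)$. By Cauchy–Schwarz,
$$\mathbb E\sum_gc_g\le\sum_l\phi(l)\min(1,\|l\|_1/L)\sum_j\Sigma_{jj}v_j^2,$$
and $\sum_j\Sigma_{jj}v_j^2\le v'\Sigma v/c_0$. The sum over $l$ tends to zero as $L\to\infty$. So for a large fixed $L$ some shift has $\zeta\le\delta/16$, and $b=L^D$. ∎

### Proof of Theorem 1

Let $r=y-X\hat\beta_B$. We first show that for every $A$ with $|A\cup B|\le2s$ and every $c$ supported in $A$, with $v=c-\hat\beta_B$ and $n=d(A,B)$,
$$Q(B)\le\|y-Xc\|^2+\mu|A|+2\delta\|Xv\|^2+\epsilon_0\mu n. \tag{A.3}$$
This is trivial if $n=0$, so let $n\ge1$. Take the partition that Definition 1 gives for $v$. Call a group *changed* if $A\cap g\ne B\cap g$. Let $G\le n$ be the number of changed groups, and let $t=\lfloor q/b\rfloor-m$. If $G\le t$, then $n\le q$ and (A.3) follows from stability.

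Otherwise put $p=t/G$. On the changed groups, draw $z$ from Lemma A.1 with $a_g=PX_gv_g$. On the other groups set $z_g=p$. Then $PX(z\circ v)=pPXv$ in every realization. Using (3), then $z_g^2\le z_g$, and then (3) at $z=\mathbf 1$,
$$\mathbb E\|X(z\circ v)\|^2\le p\sum_g(\|h_g\|^2+\delta_g)+p^2\|PXv\|^2\le p(1+2\delta)\|Xv\|^2.$$

Let $B_z$ be the model that, within group $g$, agrees with $B$ if $z_g=0$, with $A$ if $z_g=1$, and with $A\cup B$ otherwise. It contains the support of $\hat\beta_B+z\circ v$, and $d(B_z,B)\le b(t+m)\le q$. At most $m$ changed groups are fractional, so
$$|B_z|-|B|\le\sum_gz_g(|A\cap g|-|B\cap g|)+bm.$$
Stability now gives
$$-\gamma\mu\le\mathbb E\,Q(B_z)-Q(B)\le p\big[-2r'Xv+(1+2\delta)\|Xv\|^2+\mu(|A|-|B|)\big]+bm\mu.$$
Divide by $p\ge t/n$ and use $\|y-Xc\|^2=\|r\|^2-2r'Xv+\|Xv\|^2$. This proves (A.3).

Now let $A\in\mathcal M_s$ and $v=\hat\beta_A-\hat\beta_B$. We may assume $Q(A)\le Q(B)$. Apply (A.3) to the model $A\cup B$ and the vector $\hat\beta_B+v/2$. By (A.1),
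$$(1-2\delta)\|Xv\|^2/4\le(1/2+\epsilon_0)\mu n.$$
Since $\delta\le1/4$, this gives $\|Xv\|^2\le4(1+2\epsilon_0)\mu n$. Substituting into (A.3) with $c=\hat\beta_A$ proves (4).

*Sharpness.* Let $m\ge1$, and let $e_1,\dots,e_{n+m},f_1,\dots,f_m$ be orthonormal. Put
$$x_j=e_j+K\sum_af_a\ \ (j\le n),\qquad x_{n+a}=e_{n+a}-nKf_a\ \ (a\le m),\qquad y=\theta\sum_je_j=\theta\sum_jx_j.$$
As $K\to\infty$, the reduction in RSS achieved by a model $A$ tends to the maximum of $2\theta\mathbf 1'v-\|v\|^2$ over $v$ supported in $A$ with $v_{n+a}=n^{-1}\sum_{j\le n}v_j$ for all $a$. This maximum is zero unless $A$ contains all of the last $m$ covariates. If $A$ contains them and $l$ others, it is at most $\theta^2l(1+m/n)^2$.

Hence, for any $\theta$ with $\theta^2(q-m)<\mu q$, the empty model is $(q,0)$-stable once $n$, and then $K$, are large. The full model lowers $Q$ by $\theta^2-\mu$ per covariate. This can be arbitrarily close to $\mu m/(q-m)$ if $q>m$, and arbitrarily large if $q\le m$. ∎

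### Proof of Theorem 2

We need one more lemma. It says that a best subset that is insensitive to the penalty is well separated from all distant models.

**Lemma A.2.** *Let $X$ be $(m,1,\delta,s)$-separable with $\delta\le\epsilon/24$. Let $S$ minimize both $Q_{(1-\epsilon)\mu}$ and $Q_{(1+\epsilon)\mu}$ over $\mathcal M_s$. If $|A\cup S|\le s$, then*
$$Q(A)-Q(S)\ge\epsilon\mu\,d(A,S)/8-8m\mu/\epsilon.$$

*Proof.* Put $v=\hat\beta_A-\hat\beta_S$, $r=M_Sy$, $n_+=|A\setminus S|$, $n_-=|S\setminus A|$, $n=n_++n_-$, $\Delta=\delta\|Xv\|^2$ and $p=\epsilon/8$. Let $W_+$ and $W_-$ be the sums of $\|h_j\|^2$ over $A\setminus S$ and over $S\setminus A$. Let $W=\sum_j\|h_j\|^2+\|PXv\|^2$, so that $W_++W_-\le W\le\|Xv\|^2+\Delta$.

*Additions.* Draw $z$ on $A\setminus S$ from Lemma A.1 with $a_j=Px_jv_j$, and set $z_j=p$ on $S$. The vector $\hat\beta_S+z\circ v$ uses at most $\sum_{A\setminus S}z_j+m$ new covariates. Use optimality at $(1-\epsilon)\mu$, take expectations and divide by $p$:
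$$0\le-2r'Xv+W_++p(W-W_+)+\Delta+(1-\epsilon)\mu(n_++m/p).$$

*Deletions.* Draw $z$ on $S\setminus A$ in the same way. Put $w_j=(z_j-p)/(1-p)$ there and $w_j=0$ elsewhere. Then $PX(w\circ v)=0$, $r'X(w\circ v)=0$ and $\mathbb Ew_j^2\le p/(1-p)$. The vector $\hat\beta_S+w\circ v$ vanishes wherever $z_j=1$, so it drops at least $\sum z_j-m$ covariates. Use optimality at $(1+\epsilon)\mu$, take expectations and multiply by $(1-p)^2/p$:
$$0\le(1-p)W_-+\Delta-(1-p)^2(1+\epsilon)\mu(n_--m/p).$$

Add the two inequalities. The terms in $W_+$, $W_-$ and $W$ sum to at most $W$, and $(1-p)^2(1+\epsilon)\ge1+\epsilon/2$. With $U=Q(A)-Q(S)$, we obtain
$$U\ge\epsilon\mu n/2-16m\mu/\epsilon-3\delta\|Xv\|^2.$$
Since $Q$ is the average of the two criteria, $S$ minimizes $Q$. So $U\ge0$, and (A.1) gives $\|Xv\|^2\le2U+2\mu n$. As $\delta\le\epsilon/24$, it follows that $2U\ge\epsilon\mu n/4-16m\mu/\epsilon$. ∎

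We turn to the theorem. Choose $C\ge128$ so large that the bracket in (4), with $\gamma=1/q$, is at most $\epsilon/16$.

*Size of the visited models.* For $\nu\ge\mu$, let $\Phi_\nu(B)=[Q_\nu(B)-\mathrm{RSS}(S)]/\nu$. Since $Q_{(1-\epsilon)\mu}(B)\ge\mathrm{RSS}(S)$ on $\mathcal M_s$,
$$\Phi_\nu(B)\ge\epsilon|B|\quad\text{for }B\in\mathcal M_s. \tag{A.4}$$
We show by induction that every visited model has $\Phi_\nu\le6k+1$ and size at most $(6k+1)/\epsilon$.

At the start, $\Phi_\nu\le1$. A move does not increase $\Phi_\nu$. It adds at most $q$ covariates, so the new model lies in $\mathcal M_s$ and (A.4) restores the bound on its size. When step 2 ends, Theorem 1 with $A=S$ and (A.4) give
$$\Phi_\nu(B)\le k+\tfrac\epsilon2(k+|B|)\le\tfrac32k+\tfrac12\Phi_\nu(B).$$
So $\Phi_\nu(B)\le3k$, and the next pass starts with $\Phi_{\nu/2}(B)\le2\Phi_\nu(B)\le6k$. This completes the induction.

Until step 2 ends, any two consecutive moves lower $\Phi_\nu$ by more than $1/q$. As $\Phi_\nu\ge0$, each pass takes $O(q(k+1))$ moves.

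*Conclusions.* Theorem 1 gives (i), with $\epsilon/16$ in place of $\epsilon$. Under the hypothesis of (ii), this yields $\epsilon\,d(\hat S,S)\le\epsilon\,d(\hat S,S)/16$, so $\hat S=S$.

For (iii), let $B$ be the predecessor of $\hat S$ and let $n=d(B,S)$. The model $B$ is stable and $|B\cup S|\le s$. Theorem 1 and Lemma A.2 give $\epsilon n/8-8m/\epsilon\le\epsilon n/16$, so $n\le128m/\epsilon^2\le q$. Thus $S$ was a candidate in the move that produced $\hat S$, and $Q(\hat S)\le Q(S)=\min_{\mathcal M_s}Q$. ∎

### Proof of Corollary 1

A unique minimizer at both penalties $(1\pm\epsilon)\mu$ is the unique minimizer at $\mu$. So part (i) follows from Proposition 1 and Theorem 2(iii).

For part (ii), let $n=d(A,S)$ and $n_-=|S\setminus A|$. The projection $P_{A\cup S}-P_{A\cap S}$ has rank at most $n$, and there are at most $N^n$ models at distance $n$ from $S$. Chernoff's bound gives $\Pr(\chi_n^2>3n\log N)\le(3e\log N/N^3)^{n/2}$. Hence, with probability tending to one,
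$$\|(P_{A\cup S}-P_{A\cap S})u\|^2\le\mu n/4\quad\text{for all }A.$$
On this event,
$$\mathrm{RSS}(A)-\mathrm{RSS}(S)=\|M_AX\beta+(P_{A\cup S}-P_A)u\|^2-\|(P_{A\cup S}-P_S)u\|^2\ge\tfrac12\|M_AX\beta\|^2-\tfrac12\mu n.$$
Therefore $Q(A)-Q(S)\ge\frac12\|M_AX\beta\|^2+\frac12\mu n-2\mu n_-$. The right side is at least $\mu n/4$. This is immediate if $n_-\le n/8$, and follows from (5) otherwise. In particular $S$ minimizes $Q_{3\mu/4}$, and Theorem 2(ii) applies with $\epsilon=1/4$. ∎

### Proof of Theorem 3

Put $\delta=\eta/4$ and $\theta=2m\eta=2\epsilon/C_1$. In steps 1–3 the current model is assumed to lie in $\mathcal M_s$. Step 4 verifies this by induction.

*Step 1: partial correlations.* Let $\omega_j=\|(I-P)x_j\|$. Let $L_j\in\mathbb R^m$ hold the coordinates of $Px_j$ in an orthonormal basis, and let $L=(L_1,\dots,L_N)$. By (3), on $2s$-sparse vectors the form $\sum_j\omega_j^2v_j^2+\|Lv\|^2$ lies between $(1-\delta)\|Xv\|^2$ and $(1+\delta)\|Xv\|^2$.

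Minimize over the coefficients in $B$. For $s$-sparse $v$ supported outside $B$, this gives
$$(1-\delta)\|M_BXv\|^2\le\sum_j\omega_j^2v_j^2+(Lv)'V_B(Lv)\le(1+\delta)\|M_BXv\|^2, \tag{A.5}$$
where the positive semidefinite matrix $V_B$ is defined by
$$a'V_Ba=\min_w\Big\{\sum_{j\in B}\omega_j^2w_j^2+\Big\|a+\sum_{j\in B}L_jw_j\Big\|^2\Big\}.$$
It decreases as $B$ grows. For $j$ with $M_Bx_j\ne0$, put $u_j=V_B^{1/2}L_j/(\omega_j^2+L_j'V_BL_j)^{1/2}$. Applying (A.5) to pairs shows that the partial correlations given $B$ satisfy
$$|\rho_{ij}-u_i'u_j|\le2\delta=\eta/2\quad(i\ne j). \tag{A.6}$$

*Step 2: the number of anchors.* We use a determinant argument as in Abbasi-Yadkori et al. (2011). When a pair is added, (A.6) shows that one member $j$ has $\|u_j\|^2>\eta/2$. If $\omega_j=0$, then $x_j$ lies in the range of $P$ and outside the span of the earlier anchors. This can happen at most $m$ times.

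Otherwise, let $Z_+$ be the set of anchors with $\omega_i>0$, and let $\Lambda=I+\sum_{i\in Z_+}L_iL_i'/\omega_i^2$. Then $\Lambda^{-1}=V_{Z_+}\succeq V_B$. So adding $j$ multiplies $\det\Lambda$ by at least
$$1+L_j'V_BL_j/\omega_j^2=(1-\|u_j\|^2)^{-1}\ge e^{\eta/2}.$$
After $h$ pairs, $\det\Lambda\le(1+2h\kappa)^m$. Hence $(h-m)\eta/2\le m\log(1+2h\kappa)$, which gives $|Z|\le R/2$ if $C_2$ is large enough given $C_1$.

*Step 3: the end of a pass.* Let $B$ be the model at which step 2′ ends, and let $A\in\mathcal M_s$. Put $v=\hat\beta_A-\hat\beta_B$ and $r=M_By$. For $j\in A\setminus B$, put $t_j=\|M_Bx_j\|\,|v_j|$. No addition is available, so
$$r'Xv\le\sqrt{(1+\eta)\nu}\,\sum_jt_j.$$

Call $j\notin B$ *exceptional* if $M_Bx_j\ne0$ and $\|u_j\|^2>\theta$. Any $m+1$ nonzero vectors in $\mathbb R^m$ are linearly dependent, so two of them have absolute cosine at least $1/m$. Two such exceptional covariates would have $|u_i'u_j|>2\eta$, which contradicts (A.6) because $|\rho_{ij}|\le\eta$. So there are at most $m$ exceptional covariates.

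Taking the inner product of $Xv$ with the unit vector along $M_Bx_j$ gives $t_j\le\|Xv\|+\eta\sum_lt_l$. Write $\sum^*$ for a sum over the non-exceptional members of $A\setminus B$. Then $(1-\theta/2)\sum t_j\le\sum^*t_j+m\|Xv\|$, and so
$$2r'Xv\le2(1+C\theta)\sqrt\nu\,{\sum}^*t_j+\theta\|Xv\|^2+Cm^2\nu/\theta. \tag{A.7}$$
For non-exceptional $j$, (A.5) gives $\omega_j^2v_j^2\ge(1-\theta)(1-\delta)t_j^2$.

No deletion is available either, so $\hat\beta_{B,j}^2\|M_{B\setminus\{j\}}x_j\|^2\ge(1-\eta)\nu$ for $j\in B\setminus Z$. Let $\Omega$ be the submatrix of $\mathrm{diag}(\omega_j^2)+L'V_ZL$ indexed by $B\setminus Z$. By (A.5) it is nonsingular, and $1/(\Omega^{-1})_{jj}\ge(1-\delta)\|M_{B\setminus\{j\}}x_j\|^2$.

The numbers $1-\omega_j^2(\Omega^{-1})_{jj}$ are nonnegative. Their sum is the trace of a matrix of rank at most $m$ with eigenvalues in $[0,1]$, so at most $m/\theta$ of them exceed $\theta$. Hence all but $|Z|+m/\theta$ members of $B\setminus A$ have $\omega_j^2v_j^2\ge(1-C\theta)\nu$. Since $(1+\delta)\|Xv\|^2\ge\sum_j\omega_j^2v_j^2$,
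$$(1-\theta)\|Xv\|^2\ge(1-C\theta)\Big[{\sum}^*t_j^2+\nu\big(|B\setminus A|-|Z|-m/\theta\big)\Big]. \tag{A.8}$$

Insert (A.7) and (A.8) into $Q_\nu(A)-Q_\nu(B)=-2r'Xv+\|Xv\|^2+\nu(|A|-|B|)$. The quadratic in each $t_j$ is at least $-(1+C\theta)\nu$. For $C_1$, and then $C_2$, large enough,
$$Q_\nu(B)-Q_\nu(A)\le C\theta\nu\,d(A,B)+\nu\big(|Z|+Cm^2/\theta\big)\le\frac{\epsilon}{16}\,\nu\,d(A,B)+R\nu. \tag{A.9}$$

*Step 4: conclusion.* Repeat the induction in the proof of Theorem 2, with (A.9) in place of (4). A pass now ends with $\Phi_\nu\le3k+2R$, and each new anchor raises $\Phi_\nu$ by at most one. So $\Phi_\nu\le6(k+R)$ and $|B|\le6(k+R)/\epsilon$ throughout, and the procedure stays in $\mathcal M_s$. Every step that adds no anchor lowers $\Phi_\nu$ by more than $\eta$, which gives the number of steps. The cost of a step is dominated by that of the partial correlation matrix.

At $\nu=\mu$, (A.9) implies the stated inequality. If $S$ also minimizes $Q_{(1+\epsilon)\mu}$, then (A.9) and Lemma A.2 give $\epsilon\,d(\hat S,S)/16\le R+8m/\epsilon\le2R$. ∎

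### Proof of Theorem 4

All three parts adapt standard reductions.

(i) Given integers $a_1,\dots,a_N,\tau$, take orthonormal $e_1,\dots,e_N,f$. Put $x_j=e_j+a_jf$, $y=\sum_je_j+\tau f$ and $\mu=1$. Then
$$Q(A)=N+\frac{\big(\tau-\sum_{j\in A}a_j\big)^2}{1+\sum_{j\in A}a_j^2}.$$
The minimum equals $N$ exactly when the subset sum instance has a solution.

(ii) Given distinct integers $a_1,\dots,a_N$ with $N\ge m\ge2$, put $x_j=(1,a_j,\dots,a_j^{m-1})'$ and $y=(0,\dots,0,1,\tau)'$. This design is separable with $P=I_m$, $b=1$ and $\delta=0$, for every $s$.

A model $A$ fits exactly if and only if $y$ is orthogonal to the coefficient vector of every polynomial of degree below $m$ that vanishes on $\{a_j:j\in A\}$. If $|A|\le m-2$, a monic polynomial of degree $m-2$ violates this. If $|A|=m-1$, the condition reads $\sum_{j\in A}a_j=\tau$. If $|A|=m$, it always holds.

A positive RSS is a ratio of integer Gram determinants, so it is at least $\varrho=(\max_j\|x_j\|)^{-2m}$. With $\mu=\varrho/(2m)$, the minimizers at $\mu$ and at $(1\pm\epsilon)\mu$ are the smallest models that fit exactly. Their size answers the question.

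(iii) Take a cubic graph on $N$ vertices with adjacency matrix $\mathcal A$ and independence number $\alpha\ge N/4$. Form $X$ by stacking $10I_N$ on the edge–vertex incidence matrix, and let $y=(\mathbf 1'/10,\mathbf 0')'$. Then $X'X=103I+\mathcal A$ and $X'y=\mathbf 1$, and the correlations of each covariate sum to $3/103$.

Put $\mu=102/103^2$. Let $\mathcal A_A$ be the adjacency matrix of the subgraph on $A$, and let $e(A)$ be its number of edges. Expanding the inverse of $103I+\mathcal A_A$ gives
$$103^2\,[Q(\emptyset)-Q(A)]=|A|-2e(A)+\mathbf 1'\mathcal A_A(103I+\mathcal A_A)^{-1}\mathcal A_A\mathbf 1.$$
The last term lies between $0$ and $6e(A)/100$. So the right side equals $|A|$ for independent sets and never exceeds $|A|-e(A)$.

If $\hat S$ satisfies the inequality in Theorem 2(i), comparison with a largest independent set gives
$$|\hat S|-e(\hat S)\ge\alpha-102\epsilon N\ge(1-408\epsilon)\alpha.$$
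Deleting one endpoint of each edge leaves an independent set of at least this size. For some fixed $\epsilon>0$, finding such a set in a cubic graph is NP-hard (Alimonti and Kann, 2000). ∎

## References

Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *Advances in Neural Information Processing Systems*, 24.

Alimonti, P. and Kann, V. (2000). Some APX-completeness results for cubic graphs. *Theoretical Computer Science*, 237:123–134.

Arya, V., Garg, N., Khandekar, R., Meyerson, A., Munagala, K., and Pandit, V. (2004). Local search heuristics for k-median and facility location problems. *SIAM Journal on Computing*, 33:544–562.

Askari, A., d'Aspremont, A., and El Ghaoui, L. (2022). Approximation bounds for sparse programs. *SIAM Journal on Mathematics of Data Science*, 4:514–530.

Aubin, J.-P. and Ekeland, I. (1976). Estimates of the duality gap in nonconvex optimization. *Mathematics of Operations Research*, 1:225–245.

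Axiotis, K. and Sviridenko, M. (2021). Sparse convex optimization via adaptively regularized hard thresholding. *Journal of Machine Learning Research*, 22.

Baker, B. S. (1994). Approximation algorithms for NP-complete problems on planar graphs. *Journal of the ACM*, 41:153–180.

Bilu, Y. and Linial, N. (2012). Are stable instances easy? *Combinatorics, Probability and Computing*, 21:643–660.

Chen, J. and Chen, Z. (2008). Extended Bayesian information criteria for model selection with large model spaces. *Biometrika*, 95:759–771.

Chudik, A., Kapetanios, G., and Pesaran, M. H. (2018). A one covariate at a time, multiple testing approach to variable selection in high-dimensional linear regression models. *Econometrica*, 86:1479–1512.

Das, A. and Kempe, D. (2011). Submodular meets spectral: greedy algorithms for subset selection, sparse approximation and dictionary selection. *International Conference on Machine Learning*.

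Del Pia, A., Dey, S. S., and Weismantel, R. (2020). Subset selection in sparse matrices. *SIAM Journal on Optimization*, 30:1173–1190.

Fan, J., Ke, Y., and Wang, K. (2020). Factor-adjusted regularized model selection. *Journal of Econometrics*, 216:71–85.

Foster, D. P. and George, E. I. (1994). The risk inflation criterion for multiple regression. *Annals of Statistics*, 22:1947–1975.

Guo, Y., Zhu, Z., and Fan, J. (2020). Best subset selection is robust against design dependence. arXiv:2007.01478.

Hazimeh, H. and Mazumder, R. (2020). Fast best subset selection: coordinate descent and local combinatorial optimization algorithms. *Operations Research*, 68:1517–1537.

Jeong, H., Li, X., Plan, Y., and Yılmaz, Ö. (2022). Sub-Gaussian matrices on sets: optimal tail dependence and applications. *Communications on Pure and Applied Mathematics*, 75. arXiv:2001.10631.

Kapetanios, G., Sarafidis, V., and Ventouri, A. (2026). Model selection in high-dimensional linear regression using boosting with multiple testing. arXiv:2602.19705.

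Kelner, J., Koehler, F., Meka, R., and Rohatgi, D. (2024). Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. arXiv:2402.15409.

Kneip, A. and Sarda, P. (2011). Factor models and variable selection in high-dimensional regression analysis. *Annals of Statistics*, 39:2410–2447.

Lin, H., Mirrokni, V., and Woodruff, D. P. (2026). The condition-number barrier in sparse least squares. arXiv:2608.02588.

Natarajan, B. K. (1995). Sparse approximate solutions to linear systems. *SIAM Journal on Computing*, 24:227–234.

Pătraşcu, M. and Williams, R. (2010). On the possibility of faster SAT algorithms. *ACM–SIAM Symposium on Discrete Algorithms*.

Sharifvaghefi, M. (2021). Variable selection in linear regressions with many highly correlated covariates. Working paper, University of Pittsburgh.

Wainwright, M. J. (2009). Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. *IEEE Transactions on Information Theory*, 55:5728–5741.

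Zhao, P. and Yu, B. (2006). On model selection consistency of Lasso. *Journal of Machine Learning Research*, 7:2541–2563.

Zhu, J., Wen, C., Zhu, J., Zhang, H., and Wang, X. (2020). A polynomial algorithm for best-subset selection problem. *Proceedings of the National Academy of Sciences*, 117:33117–33123.
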